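# LINEAR CONVERGENCE OF THE ADAPTIVE HALPERN METHOD FOR AVERAGED MAPS UNDER ERROR BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Halpern iteration with adaptive anchoring parameters was introduced by He, Xu, Dong and Mei and extended to Hadamard spaces by Pinto and Pischke. It often converges exponentially fast in experiments, while its known general residual bound is $O(1/n)$. For averaged maps of a Hadamard space that have a fixed point, we prove that the iteration converges linearly, uniformly on bounded sets of starting points, if and only if a linear error bound holds on bounded sets. If $\kappa$ is the error bound constant, the decay exponent has order $\kappa^{-2}$, and order $\kappa^{-1}$ for proximal maps. No choice of anchoring parameters improves these worst-case orders as long as the starting point remains the anchor. For averaged maps with a Hölder error bound, a rate of convergence depending only on the constants of the problem exists exactly when the Hölder exponent exceeds $1/2$. The results are new already in Hilbert spaces.

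**Keywords:** Halpern iteration; adaptive anchoring parameters; Hadamard spaces; error bounds; linear convergence; Reshetnyak majorization

**MSC2020 Classification:** 47J26; 47H09; 65J15; 53C23; 90C25

## 1. Introduction

Let $X$ be a Hadamard space, for instance a closed convex subset of a Hilbert space, and let $T:X\to X$ be nonexpansive with fixed point set $F\neq\emptyset$. Halpern's iteration [12], anchored at its starting point $x_0$, is
$$x_{n+1}:=\lambda_nx_0\oplus(1-\lambda_n)Tx_n, \tag{H}$$
where $\lambda_n\in[0,1]$. Write $D:=\operatorname{dist}(x_0,F)$. In Hilbert spaces, the choice $\lambda_n=1/(n+2)$ gives strong convergence [25] and the tight bound $d(x_n,Tx_n)\le 2D/(n+1)$ [17] (see also [23]). The method is, however, slow on easy problems. Under the classical condition $\sum\lambda_n=\infty$, its residuals are not even summable unless $x_0\in F$ (Remark 3.8).

He, Xu, Dong and Mei [15] asked whether choosing $\lambda_n$ adaptively gives a faster method. Written in terms of distances, their rule is
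$$\lambda_n:=\frac1{\varphi_n+1},\qquad \varphi_n:=\frac{d^2(x_0,Tx_n)-d^2(x_0,x_n)}{d^2(x_n,Tx_n)}. \tag{$\mathrm H_{\rm adp}$}$$
If $x_n=Tx_n$, we set $\varphi_n:=\infty$ and $\lambda_n:=0$. They proved in Hilbert spaces that $(x_n)$ converges strongly to some $x^*\in F$, that the residual is $O(D/\varphi_n)$, and that $\varphi_n\ge n+1$. Pinto and Pischke [20] obtained these results in Hadamard spaces, together with a uniform rate of metastability.

Any speed-up therefore has to come from the growth of $\varphi_n$. Both papers report very rapid growth in experiments, and [15] verifies exponential growth in a planar example. To our knowledge, the general lower bounds in the literature remain linear in $n$ (see also [14] and the discussion in [24]). This paper identifies a mechanism that forces faster growth.

We work with maps that are averaged with a constant $c\in(0,1]$, as defined in Section 2. These include the usual averaged maps of Hilbert spaces. In every Hadamard space they include the proximal maps and the relaxations $(1-\alpha)\mathrm{Id}\oplus\alpha S$, $0<\alpha<1$, of arbitrary nonexpansive maps $S$.

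Our first contribution is the following inequality (Theorem 3.5). For every such map, as long as $x_n\notin F$,
$$\ln(2\varphi_n)\ \ge\ \frac cK\sum_{k=0}^n\frac{d^2(x_k,Tx_k)}{\operatorname{dist}^2(x_k,F)},\qquad K:=2^{15}. \tag{1}$$
No regularity of $T$ is assumed here, and we have not optimized $K$. For comparison, averagedness guarantees that a Picard step from $x$ multiplies the squared distance to $F$ by at most $1-c\,d^2(x,Tx)/\operatorname{dist}^2(x,F)$. Thus $\ln\varphi_n$ accumulates, up to a universal factor, the progress guaranteed for Picard steps from the points visited.

The second contribution concerns the error bound
$$\operatorname{dist}(x,F)\le\kappa\, d(x,Tx)^\gamma, \tag{$\mathrm E_\gamma$}$$
where $\kappa\ge1$ and $\gamma\in(0,1]$. If $T$ is averaged and $(\mathrm E_1)$ holds along the iteration, then
$$d(x_n,Tx_n)\le\min\left\{\frac{2D}{n+1},\ 4D\exp\left(-\frac{c(n+1)}{K\kappa^2}\right)\right\},$$
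and the iterates converge with the same exponent (Theorem 3.6). The method is not restarted and uses neither $c$ nor $\kappa$. The fixed point need not be unique. Conversely, linear convergence that is uniform on bounded sets of starting points implies $(\mathrm E_1)$ on bounded sets (Corollary 3.7).

Third, we determine the optimal order of the exponent. For proximal maps, $c/(K\kappa^2)$ can be replaced by $1/(500\kappa)$ (Theorem 3.9). In the worst case, both exponents are optimal up to universal factors among all iterations (H), even if the $\lambda_n$ are chosen with full knowledge of $T$ (Proposition 4.1).

Fourth, we decide when a Hölder error bound upgrades metastability to a uniform rate of convergence. For averaged maps satisfying $(\mathrm E_\gamma)$, a rate depending only on $c,\kappa,\gamma$ and a bound on $D$ exists if $\gamma>1/2$ (Theorems 3.6 and 3.11). For $\gamma\le1/2$ there is in general no such rate, even on compact convex subsets of $\mathbb R^4$ (Proposition 4.2).

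Linear rates for contractions are known for other anchoring rules. These include the schedules of Park and Ryu [19] and of Bravo, Cominetti and Lee [10], which use the Lipschitz constant, and the adaptive methods of Diakonikolas [11] and of Tran-Dinh, Anh and Tien [24]. Lu and Yang [18] obtain accelerated linear convergence for linear programming by restarting Halpern's iteration. Restarts move the anchor, so our lower bound does not apply to them. Sublinear rates for prescribed parameters under Hölder error bounds are studied in [4].

For the Picard iteration of averaged maps, convergence under error bounds is well understood [6, 9, 16], including the necessity of such bounds [7]. The usual rate proofs rest on Fejér monotonicity, which $(\mathrm H_{\rm adp})$ lacks. We show instead that while $\varphi_n$ hardly grows, the points $Tx_n$ form an almost straight path. Reshetnyak's majorization theorem then shows that a long such path must start far from $F$. The Hardy–Littlewood maximal inequality converts this into (1).

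Section 2 collects the background. Section 3 contains the convergence results, and Section 4 gives applications and the two negative results.

## 2. Preliminaries and basic lemmas

We refer to [3] for Hadamard spaces. The point $tx\oplus(1-t)y$ lies on the geodesic segment $[x,y]$ at distance $t\,d(x,y)$ from $y$. It satisfies
$$d^2(tx\oplus(1-t)y,z)\le t\,d^2(x,z)+(1-t)d^2(y,z)-t(1-t)d^2(x,y), \tag{CN}$$
$$d(tx\oplus(1-t)y,\ tx\oplus(1-t)z)\le(1-t)d(y,z). \tag{W}$$
The functions $d(p,\cdot)$ are convex, and metric projections onto nonempty closed convex sets are nonexpansive. The quasi-linearization of Berg and Nikolaev [8] satisfies
$$2\langle\overrightarrow{xy},\overrightarrow{zw}\rangle:=d^2(x,w)+d^2(y,z)-d^2(x,z)-d^2(y,w)\le2\,d(x,y)\,d(z,w). \tag{CS}$$
Equivalently, $z\mapsto d^2(z,y)-d^2(z,x)$ is Lipschitz with constant $2d(x,y)$.

For $T:X\to X$ put
$$\psi_T(x,y):=d^2(x,Tx)+d^2(y,Ty)+d^2(x,y)+d^2(Tx,Ty)-d^2(x,Ty)-d^2(y,Tx).$$
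In a Hilbert space this equals $\|(x-Tx)-(y-Ty)\|^2$. In general, (CS) gives
$$\psi_T(x,y)\ge\big(d(x,Tx)-d(y,Ty)\big)^2. \tag{2}$$
We call $T$ *averaged with constant* $c\in(0,1]$ if
$$d^2(Tx,Ty)\le d^2(x,y)-c\,\psi_T(x,y)\qquad\text{for all }x,y\in X.$$
This is the $\alpha$-firm nonexpansivity of Bërdëllima, Lauster and Luke [7] with $\alpha=1/(1+c)$. In Hilbert spaces it is the usual $\alpha$-averagedness [5]. Firmly nonexpansive maps are averaged with $c=1$ [7, Proposition 3], and they include metric projections and proximal maps [2]. Relaxation supplies further examples.

**Lemma 2.1.** *Let $S:X\to X$ be nonexpansive and $\alpha\in(0,1)$. Then $Tx:=(1-\alpha)x\oplus\alpha Sx$ is averaged with constant $1-\alpha$.*

*Proof.* Put $A:=d^2(x,y)$, $B:=d^2(Tx,Ty)$ and $Q:=d^2(x,Sx)+d^2(y,Sy)$. Apply (CN) to $Ty$ with $z=Tx$, and to $Tx$ with $z=Ty$. Adding gives
$$2B\le(1-\alpha)\big(d^2(Tx,y)+d^2(x,Ty)\big)+\alpha\big(d^2(Tx,Sy)+d^2(Sx,Ty)\big)-\alpha(1-\alpha)Q.$$
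The first sum of squares equals $\alpha^2Q+A+B-\psi_T(x,y)$. By (CS), the second is at most
$$(1-\alpha)^2Q+2d(Tx,Ty)\,d(Sx,Sy)\le(1-\alpha)^2Q+A+B.$$
The terms in $Q$ cancel, leaving $B\le A-(1-\alpha)\psi_T(x,y)$. □

We use two classical theorems. The first is the majorization theorem applied to a closed geodesic polygon, of which we retain only the vertices.

**Proposition 2.2** (Reshetnyak [21]; see also [1, Chapter 9])**.** *For any $z_0,\dots,z_N\in X$ there are $\bar z_0,\dots,\bar z_N\in\mathbb R^2$ such that $\|\bar z_i-\bar z_j\|\ge d(z_i,z_j)$ for all $i,j$, with equality when $j=i+1$ and when $(i,j)=(0,N)$.*

**Proposition 2.3** (Hardy and Littlewood [13])**.** *For nonnegative numbers $a_i,\dots,a_j$,*
$$\sum_{n=i}^j\ \max_{n\le m\le j}\left(\frac{a_n+\dots+a_m}{m-n+1}\right)^2\le4\sum_{n=i}^ja_n^2.$$

## 3. Main results

Throughout this section, $T:X\to X$ is nonexpansive, $F\ne\emptyset$, and $(x_n)$ is generated by $(\mathrm H_{\rm adp})$. We may assume $x_0\notin F$. Write $|z|:=d(x_0,z)$ and
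$$y_k:=Tx_k,\qquad r_k:=d(x_k,y_k),\qquad\Delta_k:=\operatorname{dist}(x_k,F),$$
$$s_k:=d(y_k,x_{k+1})=\lambda_k|y_k|,\qquad\ell_k:=d(y_k,y_{k+1}),\qquad b_k:=|y_k|-|x_k|.$$
Since $x_{k+1}\in[x_0,y_k]$, we have
$$|x_{k+1}|=|x_k|+b_k-s_k. \tag{3}$$
Induction gives $d(y_k,p)\le d(x_k,p)\le|p|$ for all $p\in F$. In particular, $|y_k|\le2D$.

Call $k$ *active* if $r_k>0$. The active indices form an initial segment of $\mathbb N$, after which the sequence is constant. For active $k$ we have $|y_k|=(\varphi_k+1)s_k$ and $|x_{k+1}|=\varphi_ks_k$. If $k+1$ is active, put
$$g_k:=\frac{\varphi_{k+1}}{\varphi_k}-1.$$

Finally, let $h_k(z):=d^2(z,y_k)-d^2(z,x_k)$. This function is $2r_k$-Lipschitz and nonpositive on $F$, so
$$h_k(z)\le2r_k\operatorname{dist}(z,F)\qquad(z\in X). \tag{4}$$
For active $k$, the values $h_k(x_k)=r_k^2$ and $h_k(x_0)=\varphi_kr_k^2$ therefore give
$$r_k\le2\Delta_k,\qquad\varphi_kr_k\le2D. \tag{5}$$

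The first lemma reorganizes the computation in [15, Lemma 3.1] and [20, Lemma 3.1]. It retains the difference $s_k^2-\ell_k^2$, which will drive the growth of $\varphi_k$.

**Lemma 3.1.** *Let $k$ be active. Then $\varphi_k\ge k+1$, $s_k>0$, and the following hold.*

(i) *For $t\in[0,1]$ we have $h_k(tx_0\oplus(1-t)y_k)\ge r_k^2(t/\lambda_k-1)$. In particular, $\ell_k\le d(x_k,x_{k+1})\le s_k$.*

(ii) *For all $z\in X$,*
$$d^2(z,y_k)\ge d^2(z,x_{k+1})+s_k^2+2s_k\big(|x_{k+1}|-|z|\big).$$

(iii) *If $k+1$ is active, then*
$$0\le s_k^2-\ell_k^2\le(g_k-1/\varphi_k)\,r_{k+1}^2.$$
*In particular, $g_k\ge1/\varphi_k$, that is, $\varphi_{k+1}\ge\varphi_k+1$.*

*Proof.* We have $\varphi_0=1$. It suffices to prove (i)–(iii) assuming $\varphi_k\ge1$, since (iii) then gives $\varphi_k\ge k+1$ by induction. Under this assumption $|y_k|\ge r_k>0$, so $s_k>0$.

For $z=tx_0\oplus(1-t)y_k$, (CN) and $|x_k|^2=|y_k|^2-\varphi_kr_k^2$ give
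$$d^2(z,x_k)\le t|x_k|^2+(1-t)r_k^2-t(1-t)|y_k|^2=d^2(z,y_k)+r_k^2(1-t/\lambda_k).$$
This proves (i); for its last assertion take $t=\lambda_k$.

For arbitrary $z$, (CN) applied to $x_{k+1}$ rearranges to
$$d^2(z,y_k)\ge d^2(z,x_{k+1})+s_k^2+\frac{d^2(z,x_{k+1})+|x_{k+1}|^2-|z|^2}{\varphi_k}. \tag{6}$$
By the triangle inequality, the numerator is at least $2|x_{k+1}|(|x_{k+1}|-|z|)$. Since $|x_{k+1}|=\varphi_ks_k$, this proves (ii). For $z=y_{k+1}$, the numerator equals $(1-\varphi_{k+1})r_{k+1}^2$. This gives the upper bound in (iii), and the lower bound follows from (i). □

**Lemma 3.2.** *If $k\ge1$ is active, then*
$$\frac{(1-\lambda_k)r_k^2}{2s_k}\le b_k\le\frac{(1+g_{k-1})r_k^2}{2s_{k-1}}.$$
*If $k+1$ is also active, then $s_k\le s_{k-1}\le(1+g_{k-1})(1+g_k)s_k$.*

*Proof.* We have $b_k(|x_k|+|y_k|)=\varphi_kr_k^2$, so $b_k>0$. The first assertion follows from
$$2\varphi_{k-1}s_{k-1}=2|x_k|\le|x_k|+|y_k|\le2|y_k|=2(\varphi_k+1)s_k.$$
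Next, $(\varphi_k+1)s_k=\varphi_{k-1}s_{k-1}+b_k$, and $0<b_k\le r_k\le s_{k-1}+\ell_{k-1}\le2s_{k-1}$. Since $\varphi_{k-1}+2\le\varphi_k+1\le\varphi_{k+1}$, we obtain $s_k\le s_{k-1}\le(\varphi_{k+1}/\varphi_{k-1})s_k$. □

When $T$ is averaged with constant $c$, we write
$$a_k:=\sqrt{g_k/c},$$
so that $g_k\le a_k^2$. These numbers control both the change of the residual and the bending of the path $(y_k)$.

**Lemma 3.3.** *Let $T$ be averaged with constant $c$, and let $k+1$ be active. Then*
$$|r_k-r_{k+1}|\le a_kr_{k+1}. \tag{7}$$
*If moreover $k\ge1$ and $g_{k-1},g_k\le1/100$, then*
$$(s_{k-1}+s_k)^2-d^2(y_{k-1},y_{k+1})\le(3a_{k-1}^2+5a_k^2)\max\{r_k,r_{k+1}\}^2. \tag{8}$$

*Proof.* Put $u:=d(x_k,x_{k+1})\le s_k$. By averagedness and Lemma 3.1(iii),
$$c\,\psi_T(x_k,x_{k+1})\le u^2-\ell_k^2\le g_kr_{k+1}^2.$$
With (2), this proves (7). Expanding $\psi_T$ in the first of these inequalities gives
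$$d^2(x_k,y_{k+1})\ge r_k^2+r_{k+1}^2+u^2+\ell_k^2-s_k^2-\frac{u^2-\ell_k^2}c.$$
Since $c\le1$, the right side is nonincreasing in $u$. Replacing $u$ by $s_k$, we get
$$\begin{aligned}d^2(x_k,y_{k+1})&\ge r_k^2+r_{k+1}^2+s_k^2-(1+1/c)(s_k^2-\ell_k^2)\\&\ge r_k^2+r_{k+1}^2+s_k^2-2a_k^2r_{k+1}^2.\end{aligned}$$
Now apply Lemma 3.1(ii) at index $k-1$ with $z=y_{k+1}$. By (3), $|x_k|-|y_{k+1}|=s_k-b_k-b_{k+1}$. Hence the left side of (8) is at most
$$(2s_{k-1}b_k-r_k^2)+(2s_{k-1}b_{k+1}-r_{k+1}^2)+2a_k^2r_{k+1}^2.$$
By Lemma 3.2, the first bracket is at most $g_{k-1}r_k^2$, and the second is at most
$$\big((1+g_{k-1})(1+g_k)^2-1\big)r_{k+1}^2\le(2g_{k-1}+3g_k)r_{k+1}^2.$$
Using $g_j\le a_j^2$ gives (8). □

The error in (8) is measured by the residuals, which are not assumed to be comparable to the step lengths $s_k$. This precision is needed in the next lemma, the central step of the paper.

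**Lemma 3.4.** *Let $T$ be averaged with constant $c$, and let $n\le m$ be active. If $\sum_{k=n}^{m-1}a_k\le1/10$, then*
$$m-n+1\le9\,\Delta_n/r_n.$$

*Proof.* Put $N:=m-n$. Since $\Delta_n/r_n\ge1/2$ by (5), we may assume $N\ge4$. Let
$$R:=\max_{n\le k\le m}r_k,\qquad s:=s_{m-1}.$$
The hypothesis gives $\sum_{k=n}^{m-1}g_k\le1/100$. Thus, for $n\le k<m$, Lemmas 3.1(iii) and 3.2 yield
$$\lambda_k\le g_k\le0.01,\qquad s\le s_k\le e^{0.02}s\le s/0.98. \tag{9}$$
By (7), $r_i/r_j\in[0.9,e^{0.1}]$ whenever $n\le i\le j\le m$. Hence
$$r_k\ge0.9R\qquad(n\le k\le m). \tag{10}$$

Apply Proposition 2.2 to $y_n,\dots,y_m$, obtaining $\bar y_n,\dots,\bar y_m\in\mathbb R^2$. For $n\le k<m$ define $v_k:=(\bar y_{k+1}-\bar y_k)/s_k$. Then $\|v_k\|=\ell_k/s_k$, so Lemma 3.1(iii) and (9) give
$$0\le1-\|v_k\|^2\le0.01\,R^2/s^2. \tag{11}$$
For $n<k<m$, the bounds $\|v_{k-1}\|,\|v_k\|\le1$ imply
$$\begin{aligned}s_{k-1}s_k\|v_k-v_{k-1}\|^2&\le(s_{k-1}+s_k)^2-\|s_{k-1}v_{k-1}+s_kv_k\|^2\\&\le(s_{k-1}+s_k)^2-d^2(y_{k-1},y_{k+1}).\end{aligned}$$
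By (8), it follows that $\|v_k-v_{k-1}\|\le(\sqrt3\,a_{k-1}+\sqrt5\,a_k)R/s$. Summing and using $\sqrt3+\sqrt5<4$, we get $\|v_k-v_{m-1}\|\le0.4R/s$ for $n\le k<m$. Together with (11), this gives
$$2\langle v_k,v_{m-1}\rangle=\|v_k\|^2+\|v_{m-1}\|^2-\|v_k-v_{m-1}\|^2\ge2-0.18\,R^2/s^2.$$

Let $V:=\bar y_m-\bar y_n=\sum_{k=n}^{m-1}s_kv_k$. Then $\|V\|=d(y_n,y_m)$ and $\|V-sv_{m-1}\|\ge d(y_n,y_{m-1})$. Consequently, using (9),
$$\begin{aligned}d^2(y_n,y_m)-d^2(y_n,y_{m-1})&\ge2s\langle V,v_{m-1}\rangle-s^2\\&\ge2s\sum_{k=n}^{m-1}s_k-s^2-0.19\,NR^2.\end{aligned} \tag{12}$$
On the other hand, Lemma 3.1(ii) at index $m-1$ with $z=y_n$, combined with (3), gives
$$d^2(y_n,y_{m-1})-d^2(y_n,x_m)\ge s^2+2s\left(\sum_{k=n+1}^{m-1}b_k-\sum_{k=n}^{m-1}s_k\right). \tag{13}$$
For $n<k<m$, Lemma 3.2, (9) and (10) show that
$$2sb_k\ge0.98\cdot0.99\cdot0.81\,R^2\ge0.78\,R^2.$$
When we add (12) and (13), the terms $s^2$ and the sums of the $s_k$ cancel. We obtain
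$$h_m(y_n)\ge\big(0.78(N-1)-0.19N\big)R^2=(0.59N-0.78)R^2.$$
By (4), $h_m(y_n)\le2R\operatorname{dist}(y_n,F)\le2R\Delta_n$. Since $R\ge r_n$ and $1\le2\Delta_n/r_n$, we conclude that
$$0.59(N+1)\le2\Delta_n/r_n+1.37\le4.74\,\Delta_n/r_n.$$
The claim follows. □

We can now prove the growth inequality. Recall that $K=2^{15}$.

**Theorem 3.5.** *Let $T$ be averaged with constant $c$. For all active $i\le j$,*
$$\sum_{k=i}^j\frac{r_k^2}{\Delta_k^2}\le\frac Kc\,\ln\frac{2\varphi_j}{\varphi_i}.$$

*Proof.* Set $\hat a_k:=\min\{a_k,1/10\}$ for $i\le k<j$, and $\hat a_j:=1/10$. Given $n$ with $i\le n\le j$, let $m\ge n$ be least such that $\sum_{k=n}^m\hat a_k\ge1/10$. Then $m\le j$ and $\sum_{k=n}^{m-1}\hat a_k<1/10$, so $\hat a_k=a_k$ for $n\le k<m$. Lemma 3.4 applies and gives
$$\frac{\hat a_n+\dots+\hat a_m}{m-n+1}\ge\frac{r_n}{90\,\Delta_n}.$$
By Proposition 2.3,
$$\sum_{n=i}^j\frac{r_n^2}{\Delta_n^2}\le32400\sum_{k=i}^j\hat a_k^2.$$
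For $k<j$ we have $c\,\hat a_k^2\le\min\{g_k,1/100\}\le1.01\ln(1+g_k)$. Also $c\,\hat a_j^2\le1.01\ln2$. The logarithms telescope, and $32400\cdot1.01<K$. □

The error bounds below are needed only at the iterates. It is enough that they hold on the closed ball of radius $D$ about the projection of $x_0$ onto $F$, which contains the whole sequence.

**Theorem 3.6.** *Let $T$ be averaged with constant $c$, and suppose that $\Delta_k\le\kappa r_k$ for all $k$. Put $\beta:=c/(K\kappa^2)$. Then $(x_n)$ converges to some $x^*\in F$, and for all $n$,*
$$\varphi_n\ge\tfrac12e^{\beta(n+1)},\qquad r_n\le\min\left\{\frac{2D}{n+1},\,4De^{-\beta(n+1)}\right\},\qquad d(x_n,x^*)\le\frac{4D}\beta e^{-\beta n}. \tag{14}$$

*Proof.* For active $n$, the first bound follows from Theorem 3.5 with $i=0$ and $j=n$. The second then follows from (5) and $\varphi_n\ge n+1$. Both are trivial for inactive $n$. Moreover,
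$$d(x_k,x_{k+1})\le s_k\le2D\lambda_k\le4De^{-\beta(k+1)}.$$
Summing over $k\ge n$ and using $e^\beta-1\ge\beta$ proves convergence and the third bound. The limit lies in $F$ because $r_n\to0$. □

**Corollary 3.7.** *For an averaged map $T$ with $F\neq\emptyset$, the following are equivalent.*

(i) *For every bounded $B\subseteq X$, the error bound $(\mathrm E_1)$ holds on $B$ with some $\kappa$.*

(ii) *For every bounded $B\subseteq X$ there are $M>0$ and $q\in(0,1)$ such that, for every $x_0\in B$, the iteration $(\mathrm H_{\rm adp})$ and its limit $x^*\in F$ satisfy $d(x_n,x^*)\le Mq^n\operatorname{dist}(x_0,F)$ for all $n$.*

*Proof.* All iterations starting in $B$ stay in one ball about a fixed point. Hence Theorem 3.6 shows that (i) implies (ii).

Conversely, choose $N\ge1$ with $Mq^N\le1/2$. We have
$$|x_{k+1}|\le|y_k|\le r_0+d(Tx_0,Tx_k)\le r_0+|x_k|,$$
so $|x_N|\le Nr_0$. Thus $D\le Nr_0+D/2$, which is $(\mathrm E_1)$ at $x_0$ with $\kappa=2N$. □

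**Remark 3.8.** Let $(x_n)$ be any iteration (H) with $x_0\notin F$. Identity (3) still holds and gives $\sum\lambda_k|y_k|\le\sum r_k$. Also $r_0\le|y_k|+|x_k|\le2|y_k|+r_k$. Hence summable residuals force $\sum\lambda_k<\infty$. In particular, the classical parameter choices never converge linearly.

Averagedness cannot be dropped from Theorem 3.6. In a Hilbert space, (CN) is an identity, so $d(x_k,x_{k+1})=s_k$ and (6) is an equality. For an isometry we then have $\ell_k=s_k$, and so $\varphi_n=n+1$ at all active indices. For a planar rotation by an irrational multiple of $\pi$, the iterates are the nonzero ergodic averages of $x_0$. Thus $\sum\lambda_n=\infty$, although $(\mathrm E_1)$ holds globally.

We next consider the proximal map
$$\mathrm{Prox}_f(x):=\operatorname{argmin}_y\{f(y)+\tfrac12d^2(x,y)\}$$
of a proper convex lower semicontinuous function $f$ with a minimizer. For $T=\mathrm{Prox}_f$ we have $F=\operatorname{argmin}f$ and the standard inequality
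$$2\big(f(Tx)-f(z)\big)\le d^2(z,x)-d^2(z,Tx)-d^2(x,Tx). \tag{15}$$
It follows by comparing $Tx$ with $tz\oplus(1-t)Tx$, using (CN), and letting $t\downarrow0$. By the triangle inequality, the right side of (15) is at most $2d(x,Tx)d(z,Tx)$. Therefore
$$f(Tx)-\min f\le d(x,Tx)\operatorname{dist}(Tx,F). \tag{16}$$

**Theorem 3.9.** *Let $T=\mathrm{Prox}_f$ with $f$ as above, and suppose that $\Delta_k\le\kappa r_k$ for all $k$, where $\kappa\ge1$. Then (14) holds with $\beta:=1/(500\kappa)$.*

*Proof.* Put $M:=\lceil100\kappa\rceil$. We claim that $\varphi_{n+2M}>\frac32\varphi_n$ whenever $n+2M$ is active. Suppose not. Then $g_{k-1}\le1/2$ for $n<k\le n+2M$. For these $k$, inequality (15) with $x=x_k$, $z=y_{k-1}$ and Lemma 3.1(iii) give
$$2\big(f(y_k)-f(y_{k-1})\big)\le s_{k-1}^2-\ell_{k-1}^2-r_k^2\le-r_k^2/2.$$
Summing and using (16), we obtain
$$\sum_{k=n+1}^{n+2M}r_k^2\le4r_n\Delta_n\le4\kappa r_n^2\le\frac M{25}r_n^2.$$
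By the Cauchy–Schwarz inequality, $\sum_{k=n+1}^{n+2M}r_k\le0.29Mr_n$. There is also an index $j$ with $n+M<j\le n+2M$ and $r_j\le r_n/5$. For this index, $\Delta_j\le Mr_n/500$.

Define points of $[x_0,y_n]$ by $z_{n+1}:=x_{n+1}$ and $z_{k+1}:=\lambda_kx_0\oplus(1-\lambda_k)z_k$ for $k>n$. By (W), $d(z_{k+1},x_{k+1})\le d(z_k,x_k)+r_k$. Hence
$$\operatorname{dist}(z_j,F)\le\Delta_j+\sum_{k=n+1}^{j-1}r_k\le0.3Mr_n.$$
We have $z_j=tx_0\oplus(1-t)y_n$ with $1-t=\prod_{k=n}^{j-1}\varphi_k/(\varphi_k+1)$. Replacing each $\varphi_k$ by its upper bound $\varphi_j-(j-k)$ increases the product and makes it telescope. This gives $t\ge(j-n)/\varphi_j$, and so $t/\lambda_n\ge2M/3$. Lemma 3.1(i) and (4) now yield
$$(2M/3-1)r_n^2\le h_n(z_j)\le0.6Mr_n^2.$$
This contradicts $M\ge100$ and proves the claim.

Since $2M\le202\kappa$ and $\ln(3/2)/202>1/500$, the claim implies
$$\varphi_n\ge(3/2)^{\lfloor n/(2M)\rfloor}\ge\tfrac23(3/2)^{(n+1)/(2M)}\ge\tfrac12e^{\beta(n+1)}.$$
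The other bounds follow as in Theorem 3.6. □

For Hölder error bounds we need to control the iterates by the residuals alone. The next lemma does this without averagedness. It says that the segment $[x_0,x_n]$ can pass close to a fixed point only near its endpoint $x_n$.

**Lemma 3.10.** *For all $p\in F$ and $n\in\mathbb N$,*
$$d^2(x_n,p)\le11\,|p|\operatorname{dist}(p,[x_0,x_n]).$$
*Consequently, if $x_n\to x^*\in F$, then $d^2(x_n,x^*)\le22D\sum_{k\ge n}r_k$.*

*Proof.* Put $e_n:=d(x_n,p)$ and $\zeta_n:=\operatorname{dist}(p,[x_0,x_n])$, so that $\zeta_n\le e_n\le|p|$. By (W), every point of $[x_0,y_n]$ is within $r_n$ of $[x_0,x_n]$. Hence
$$\zeta_n\le\zeta_{n+1}+r_n. \tag{17}$$
We prove by induction the stronger statement
$$(e_n+2\zeta_n)^2\le11|p|\zeta_n. \tag{18}$$
It holds whenever $\zeta_n\ge e_n/6$, because $(1+2u)^2\le11u$ for $u\in[1/6,1]$. This covers $n=0$.

Assume (18) for $n$, and write $e:=e_{n+1}$ and $\zeta:=\zeta_{n+1}$. We may suppose that $n$ is active and $6\zeta<e$. Let $w$ be the projection of $p$ onto $[x_0,x_{n+1}]$, and put
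$$L:=d(w,x_{n+1}),\qquad\tau:=\frac{s_n}{e-\zeta}.$$
The triangle inequality and nonexpansivity of the projection give $e-\zeta\le L\le e$.

The point $w$ lies on $[x_0,y_n]$ at distance $L+s_n$ from $y_n$. By Lemma 3.1(i) and (4),
$$r_n^2L/s_n\le h_n(w)\le2r_n\zeta.$$
Thus $r_n\le2\tau\zeta$, and (17) gives
$$\zeta_n\le\tilde\zeta:=(1+2\tau)\zeta.$$
Convexity of $d(p,\cdot)$ along $[w,y_n]$ gives
$$e_n\ge d(y_n,p)\ge e+\frac{s_n(e-\zeta)}L\ge e+\tau\frac{(e-\zeta)^2}e\ge\tilde e:=e+\tau(e-2\zeta).$$
In particular $e_n>0$, so (18) implies $\zeta_n>0$, and hence $\zeta>0$.

Since $6\zeta<e$, we have $2\tilde\zeta\le\tilde e$. The function $u\mapsto(\tilde e+2u)^2/u$ decreases on $(0,\tilde e/2]$. Therefore
$$11|p|\ge\frac{(\tilde e+2\zeta_n)^2}{\zeta_n}\ge\frac{(\tilde e+2\tilde\zeta)^2}{\tilde\zeta}=\frac{(1+\tau)^2}{1+2\tau}\cdot\frac{(e+2\zeta)^2}\zeta\ge\frac{(e+2\zeta)^2}\zeta.$$
This completes the induction.

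For $p=x^*$ we have $\zeta_n\to0$, so (17) gives $\zeta_n\le\sum_{k\ge n}r_k$. Finally, $|x^*|\le2D$. □

**Theorem 3.11.** *Let $T$ be averaged with constant $c$, and suppose that $\Delta_k\le\kappa r_k^\gamma$ for all $k$, where $\gamma\in(0,1)$.*

(i) *For each $\varepsilon\in(0,2D]$, we have $r_n\le\varepsilon$ for some*
$$n\le\frac{K\kappa^2}c\,\varepsilon^{-2(1-\gamma)}\ln\frac{4D}\varepsilon.$$

(ii) *If $\gamma>1/2$, then $\sum d(x_n,x_{n+1})<\infty$ and $\sum\lambda_n<\infty$. The limit $x^*\in F$ satisfies*
$$d^2(x_n,x^*)\le\frac{44K\kappa^2D}{c\,(1-2^{1-2\gamma})}\left(\frac{2D}{n+1}\right)^{2\gamma-1}\qquad(n\in\mathbb N).$$

*Proof.* By Theorem 3.5, for active $i\le j$,
$$\sum_{k=i}^jr_k^{2-2\gamma}\le\frac{K\kappa^2}c\ln\frac{2\varphi_j}{\varphi_i}. \tag{19}$$
Let $n$ be least with $r_n\le\varepsilon$. If $n\ge1$, then $\varphi_{n-1}\le2D/\varepsilon$ by (5). Taking $i=0$ and $j=n-1$ in (19) proves (i).

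For (ii), fix an active $n$. Partition the active indices $k\ge n$ into the finite intervals
$$I_l:=\{k:2^l\varphi_n\le\varphi_k<2^{l+1}\varphi_n\},\qquad l\in\mathbb N.$$
By (19), $\sum_{k\in I_l}r_k^{2-2\gamma}\le2K\kappa^2/c$. By (5), $r_k\le2^{-l}\cdot2D/(n+1)$ on $I_l$. Writing $r_k=r_k^{2-2\gamma}r_k^{2\gamma-1}$ and summing over $l$ gives
$$\sum_{k\ge n}r_k\le\frac{2K\kappa^2}{c\,(1-2^{1-2\gamma})}\left(\frac{2D}{n+1}\right)^{2\gamma-1}.$$
This is trivially true for inactive $n$ as well. By Lemma 3.1(i) and (3),
$$\sum d(x_k,x_{k+1})\le\sum s_k\le\sum r_k<\infty,$$
so $(x_n)$ converges to a fixed point. Remark 3.8 gives $\sum\lambda_n<\infty$, and Lemma 3.10 gives the stated rate. □

## 4. Examples and optimality

We first describe three situations covered by the results.

*Arbitrary nonexpansive maps.* Let $S$ be a nonexpansive map of a Hadamard space that has a fixed point and satisfies $(\mathrm E_1)$ with constant $\kappa$. Run $(\mathrm H_{\rm adp})$ on $T=(1-\alpha)\mathrm{Id}\oplus\alpha S$, where $0<\alpha<1$. Lemma 2.1 and Theorem 3.6 give
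$$d(x_n,Sx_n)\le\frac1\alpha\min\left\{\frac{2D}{n+1},\ 4D\exp\left(-\frac{\alpha^2(1-\alpha)(n+1)}{K\kappa^2}\right)\right\}.$$
Linear convergence thus costs only the factor $1/\alpha$ in the sublinear guarantee.

*The LASSO problem.* The forward–backward map in [15, Example 5.2] is averaged and piecewise affine. By Robinson's theorem [22], a continuous piecewise affine map of $\mathbb R^m$ with a fixed point satisfies $(\mathrm E_1)$ on bounded sets. Theorem 3.6 therefore proves the exponential growth of $\varphi_n$ observed there, with no rank or uniqueness assumption.

*Quadratic growth.* If $f-\min f\ge\frac\mu2\operatorname{dist}^2(\cdot,F)$ with $\mu>0$, then (16) shows that $\mathrm{Prox}_f$ satisfies $(\mathrm E_1)$ with $\kappa=1+2/\mu$. Hence Theorem 3.9 applies. This covers the experiment in [20, Section 4]: in the coordinates $u=x_1$, $v=x_1^2-x_2$, its metric is Euclidean and its objective is $u^2+100(v+2u)^2$.

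We now show that the exponents $c/\kappa^2$ and $1/\kappa$ have the right order. From here on, $|\cdot|$ denotes the modulus of a complex number.

**Proposition 4.1.** *Let $\kappa\ge4$ and $c\in(0,1]$. There are a Hilbert space, a starting point $x_0$, and a linear map $T$ that is averaged with constant $c$, has $F=\{0\}$ and satisfies $(\mathrm E_1)$ globally, such that every iteration* (H) *from $x_0$ satisfies*
$$\limsup_{n\to\infty}\|x_n\|^{1/n}\ge\rho:=\sqrt{1-4c/\kappa^2}\ge e^{-3c/\kappa^2}.$$
*There is also such an example in which $T$ is a proximal map, with $\rho:=1-2/\kappa\ge e^{-4/\kappa}$ instead.*

*Proof.* In the first case, take
$$\Gamma:=\{z\in\mathbb C:|z|=\rho,\ 1/\kappa\le|1-z|\le2/\kappa\}.$$
Since $1-\rho\le1/\kappa$, this set contains a nondegenerate arc. In the second case, take $\Gamma:=[1-2/\kappa,1-1/\kappa]$.

Regard $L^2(\Gamma;\mathbb C)$, with normalized length measure, as a real Hilbert space. Let $T$ be multiplication by $z$, and let $x_0:=1$. The inequality $|1-z|\ge1/\kappa$ gives $F=\{0\}$ and $(\mathrm E_1)$. In the first case, $|z|^2+c|1-z|^2\le1$ on $\Gamma$, so $T$ is averaged with constant $c$. In the second case, $T=\mathrm{Prox}_f$ for $f(x):=\frac12\int_\Gamma(1/z-1)|x|^2$.

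Suppose that $\|x_n\|\le Mq^n$ for all $n$, where $0<q<\rho$. Then
$$\lambda_n=\|x_{n+1}-(1-\lambda_n)Tx_n\|\le2Mq^n.$$
Only finitely many $\lambda_n$ equal $1$, and each of these returns the iteration to $x_0$. After shifting the index, we may therefore assume that all $\lambda_n<1$. The products $\Pi_n:=\prod_{k<n}(1-\lambda_k)$ then decrease to some $\Pi>0$. By induction,
$$x_n(z)=\Pi_nz^nG_n(z),\qquad G_n(z):=1+\sum_{k<n}\frac{\lambda_k}{\Pi_{k+1}z^{k+1}}.$$
The functions $G_n$ converge locally uniformly on $\{|z|>q\}$ to a holomorphic function $G$ that tends to $1$ at infinity. Thus $G$ has only finitely many zeros on $\Gamma$, and $\|G_n\|\to\|G\|>0$. But $\|x_n\|\ge\Pi\rho^n\|G_n\|$, which contradicts $q<\rho$. □

Finally, we show that the restriction $\gamma>1/2$ in Theorem 3.11(ii) is necessary for a uniform rate. We couple the planar example of [15, Example 3.1] with a small, slowly damped rotation.

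**Proposition 4.2.** *There is an $\varepsilon>0$ with the following property. For every $N$ there are a compact convex set $X\subseteq\mathbb R^4$ of diameter less than $5$, a map $T:X\to X$, and a starting point with $D\le5/2$, such that:*

(i) *$T$ is averaged with constant $1/2$;*

(ii) *$(\mathrm E_\gamma)$ holds on $X$ with $\kappa=7$ for every $\gamma\in(0,1/2]$;*

(iii) *the iteration $(\mathrm H_{\rm adp})$ and its limit satisfy $d(x_n,x^*)>\varepsilon$ for some $n\ge N$.*

*Proof.* The limits below exist by [20, Theorem 3.12]. Define
$$S(\xi,\eta):=\big(\xi+\tfrac12\max\{2-\xi-\eta,0\},\ 2\big).$$
This is the projection onto the half-plane $P:=\{\xi+\eta\ge2\}$ followed by the projection onto the line $\eta=2$. As a composition of two projections, it is averaged with $c=1/2$ [5, Proposition 4.44]. Its fixed point set is $\{(\xi,2):\xi\ge0\}$. For $u=(\xi,\eta)$,
$$\operatorname{dist}(u,\operatorname{Fix}S)\le|\eta-2|+\max\{-\xi,0\}\le4\|u-Su\|.$$

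Let $(u_n^0)$ be the adaptive iteration for $S$ from $(0,0)$. Direct calculation gives $u_1^0=(1/2,1)$ and $u_2^0=(159/280,53/35)\in P$. A point $(\xi,2-t)$ with $0<t\le\min\{\xi,1\}$ is followed by $((1-t/4)\xi,\,2-t/2)$, which has the same form. Hence no $u_n^0$ is fixed, and $u_n^0\to u^*=(\xi^*,2)$ with $\xi^*>0$, as observed in [15]. Set $\varepsilon:=\xi^*/1000$.

For $\theta\in(0,1)$ put $\omega:=1-\theta^2+\mathrm i\,\theta\sqrt{1-\theta^2}$. Then $|\omega|^2=1-\theta^2$ and $|1-\omega|=\theta$. Let $B$ be the closed disc of radius $2$ about the fixed point $(0,2)$ of $S$, and define
$$X:=B\times\{v\in\mathbb C:|v|\le\theta\},\qquad T(u,v):=(Su,\omega v),\qquad x_0:=((0,0),\theta).$$
Then $T$ maps $X$ into itself, (i) holds, $\operatorname{diam}X<5$ and $D\le\sqrt5$. For $u\in B$, the nearest fixed point of $S$ lies in $B$ and is within distance $2$ of $u$. Also $|v|^2\le\theta|v|=|v-\omega v|$. Thus, for $x=(u,v)\in X$,
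$$\operatorname{dist}^2(x,F)\le8\|u-Su\|+|v-\omega v|\le9\,d(x,Tx).$$
Since $d(x,Tx)<5$ and $3\sqrt5<7$, this proves (ii).

Write $x_n=(u_n,\theta w_n)$ and $u_n=(\xi_n,\eta_n)$. Then $w_0=1$, $|w_n|\le1$, and
$$w_{n+1}=\lambda_n+(1-\lambda_n)\omega w_n.$$
For each fixed $n$ we have $(u_n,w_n)\to(u_n^0,1)$ as $\theta\to0$. This follows by induction from the formula for $\varphi_n$, because $u_n^0\ne Su_n^0$.

Suppose that for some $N$, (iii) fails for every $\theta$. Enlarge $N$ so that $\|u_N^0-u^*\|<\varepsilon$. Then fix $\theta$ so small that $\|u_N-u^*\|<\varepsilon$ and $|w_N|\ge0.9$. For all $n\ge N$ we have $d(x_n,x_N)\le2\varepsilon$, and so $\|u_n-u^*\|\le3\varepsilon$. In particular $u_n\in P$, which gives $\xi_{n+1}=(1-\lambda_n)\xi_n$. Consequently,
$$\sum_{n\ge N}\lambda_n\le\ln\frac{\xi^*+\varepsilon}{\xi^*-3\varepsilon}\le\frac1{200}.$$
By (5), $r_n\le4D\lambda_n\le10\lambda_n$. Hence $\sum_{n\ge N}r_n\le1/20$.

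On the other hand, $|w_{n+1}-\omega w_n|\le2\lambda_n$. For integers $0\le k\le1/(2\theta^2)$ we have $|\omega|^k\ge1-k\theta^2\ge1/2$, and therefore
$$|w_{N+k}|\ge|\omega|^k|w_N|-\frac1{100}\ge0.44.$$
For each of these $k$ we get $r_{N+k}\ge\theta^2|w_{N+k}|\ge0.44\,\theta^2$. There are at least $1/(2\theta^2)$ of them, so $\sum_{n\ge N}r_n\ge0.22$. This is a contradiction. □
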